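\documentclass[DIV12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Th}{\mathrm{Th}}
\DeclareMathOperator{\wcol}{wcol}
\DeclareMathOperator{\dom}{dom}

\title{Concise Lineage Formulae on Sparse Instances:\\Bounds and Dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lineage of a query on an instance is the Boolean function that tells which subinstances satisfy the query. Amarilli, Bourhis, and Senellart showed that lineages on bounded-treewidth instances have linear-size circuits, but need not have linear-size \emph{formulae}.

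We ask which instance classes do have concise lineage formulae, and answer this for classes closed under subinstances. First, on any signature, all first-order (FO) queries have linear-size formulae with constant-threshold gates if and only if the class has \emph{bounded expansion}. Second, all FO queries have ordinary Boolean formulae of size $n^{1+o(1)}$ if and only if the class is \emph{nowhere dense}. Otherwise, for each $\epsilon>0$, some FO query needs size $n^{3-\epsilon}$ on arbitrarily large instances. Last, on arity-2 signatures, all monadic second-order queries have linear-size formulae with constant-threshold gates if and only if the class has \emph{bounded tree-depth}. These dichotomies need no complexity-theoretic hypothesis and no constructibility requirement.
\end{abstract}

\section{Introduction}

When the facts of a database are uncertain, the answer to a query becomes a Boolean function of these facts, called its \emph{lineage}. Lineages are traditionally written as formulae~\cite{GKT}. For a first-order (FO) query, we obtain such a formula by expanding each quantifier over the domain. Its size is polynomial in the number $n$ of facts, but the exponent grows with the query.

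One way to do better is to restrict the \emph{queries}. Olteanu and Z\'avodn\'y~\cite{OZ} showed that a conjunctive query without self-joins has formulae that mention each fact boundedly often exactly when it is hierarchical.

Another way is to restrict the \emph{instances}. Amarilli, Bourhis, and Senellart~\cite{ABS} showed that monadic second-order (MSO) queries have linear-size circuits and polynomial-size OBDDs on instances of bounded treewidth. They also showed that bounded treewidth is necessary for such OBDDs, in arity~2 and under a mild condition on the class. For formulae, however, their results are negative: one FO query needs size $\Omega(n\log\log n)$ at treewidth~0, and one MSO query needs size $\Omega(n^2)$ at treewidth~1.

Treewidth therefore does not explain formula size, and we would like to know what does:
\begin{itemize}
\item The bound at treewidth~0 comes from the cost of counting to two. If gates may count up to a constant, on which classes do all FO queries have linear-size formulae?
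\item With only the usual gates, on which classes do all FO queries have formulae of almost linear size?
\item How does the answer to the first question change for MSO?
\end{itemize}
We settle these questions for all classes closed under subinstances, on any signature for the first two and in arity~2 for the third. Table~\ref{tab:summary} lists the results.

\paragraph*{Contributions}
We start in Section~\ref{sec:upper} with a construction of lineage formulae for FO queries on sparse instances. The difficulty is that a formula cannot reuse a value. Evaluation algorithms compute a bit at an element and then consult it at all neighbors, whereas a formula would need one copy of the computation per neighbor. We avoid this with a locality lemma in which all auxiliary predicates are independent of the uncertain facts.

Our \emph{first main result} (Section~\ref{sec:linear}) is a dichotomy at \emph{bounded expansion}, a condition satisfied, e.g., by planar, bounded-degree, and bounded-treewidth instances. On such classes, each FO query has bounded-depth formulae with constant-threshold gates that mention each fact a constant number of times. On every other subinstance-closed class, some FO query has no linear-size formulae, even if gates may compute arbitrary binary operations on a fixed finite set.

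Our \emph{second main result} (Section~\ref{sec:almost}) is a dichotomy for ordinary Boolean formulae. On \emph{nowhere dense} classes, each FO query has bounded-depth formulae of size $n^{1+o(1)}$. On every other subinstance-closed class, FO queries require exponents arbitrarily close to~3, and arbitrarily large exponents if the depth must be bounded.

Last, in Section~\ref{sec:mso}, we show that for MSO queries in arity~2, linear size with constant-threshold gates holds exactly on the subinstance-closed classes of \emph{bounded tree-depth}.

\begin{table}
\caption{Size of lineage formulae on subinstance-closed classes. Upper bounds hold for all queries. Each lower bound holds for some query on arbitrarily large instances.}
\label{tab:summary}
\centering\footnotesize
\begin{tabular}{llllll}
\toprule
\textbf{Queries} & \textbf{Formulae} & \textbf{Condition} & \textbf{If it holds} & \textbf{Otherwise} & \textbf{Thm.}\\
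\midrule
FO & constant-threshold & bounded expansion & $O(n)$ & superlinear & \ref{thm:linear}\\
FO & Boolean & nowhere dense & $n^{1+o(1)}$ & $n^{3-\epsilon}$, any $\epsilon>0$ & \ref{thm:almost}\\
FO & Boolean, bounded depth & nowhere dense & $n^{1+o(1)}$ & $n^{c}$, any $c$ & \ref{thm:almost}\\
MSO, arity 2 & constant-threshold & bounded tree-depth & $O(n)$ & superlinear & \ref{thm:mso}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Related work}
FO queries can be evaluated in linear time on classes of bounded expansion~\cite{DKT}, and in almost linear time on nowhere dense classes~\cite{GKS}. The converse of the latter result for monotone classes assumes $\mathrm{FPT}\neq\mathrm{AW}[*]$; it was extended to arbitrary arity in~\cite{BDEP}. On classes of bounded expansion there are also shallow polynomial-size circuits~\cite{PST}, and data structures for updates that stay within a fixed graph~\cite{DKT,Tor}. All of these may reuse intermediate results.

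The closest upper bound is by Toru\'nczyk~\cite{Tor}. On classes of bounded expansion, he compiles sum-product expressions to circuits with permanent gates that have bounded depth and fan-out. Unfolding these circuits essentially gives our first upper bound for \emph{existential} queries. Our construction handles arbitrary quantifier alternation over uncertain facts, and extends to nowhere dense classes. We know of no earlier characterization of either notion of sparsity by formula size.

Our recursion follows that of~\cite{GKS}, and our notion of rank is adapted from the locality theorem of Dreier and Toru\'nczyk~\cite{DT}; see also~\cite{GS}. Our lower bounds use the methods of Nechiporuk~\cite{Nec} and of Hodes and Specker~\cite{HS}, and theorems of Filmus, Meir, and Tal~\cite{FMT} and of Rossman~\cite{Ros}. Further sources are given where they are used.

\medskip
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the definitions and the problem. Three lemmas are proved in the appendix.

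\section{Preliminaries}\label{sec:prelim}

\paragraph*{Instances and queries}
A \emph{signature} $\sigma$ is a finite set of relation symbols with arities. An \emph{instance} $I$ is a finite set of facts over $\sigma$. We write $|I|$ for their number and $\dom(I)$ for the set of elements that they use. The \emph{Gaifman graph} of $I$ joins two distinct elements when they occur in a common fact. A class $\I$ is \emph{subinstance-closed} if it contains all subsets of its members.

Queries are constant-free FO or MSO sentences, evaluated over $\dom(I)$. The \emph{lineage} of $q$ on $I$ has one variable per fact of $I$, and is true on $J\subseteq I$ iff $J\models q$.

\paragraph*{Sparse classes}
An \emph{$\ell$-subdivision} of a graph $H$ replaces its edges by internally disjoint paths of length at most $\ell$. For a graph class $\G$, let $\G_\ell$ be the class of the graphs that have an $\ell$-subdivision which is a subgraph of a member of $\G$. We say that $\G$ has \emph{bounded expansion} if each $\G_\ell$ has bounded average degree, and is \emph{nowhere dense} if each $\G_\ell$ omits some clique. It has \emph{bounded tree-depth} iff the simple paths in its graphs have bounded length. Bounded tree-depth implies bounded expansion, which implies nowhere denseness; see~\cite{NO}. These terms apply to instances through their Gaifman graphs.

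We write $N_r[v]$ for the ball of radius $r$ around $v$. Given a linear order on the vertices of $G$, a vertex $u$ is \emph{weakly $r$-reachable} from $v$ if it is the least vertex of some path of length at most $r$ from $v$ to $u$. The number $\wcol_r(G)$ is the least $\kappa$ such that, for some order, each vertex weakly $r$-reaches at most $\kappa$ vertices, itself included. It is nondecreasing in $r$ and does not increase in subgraphs.

The empty graph has \emph{$r$-depth} $0$. A graph has $r$-depth at most $h+1$ if each of its connected induced subgraphs $H$ of diameter at most $r$ has a vertex $s$ such that $H-s$ has $r$-depth at most $h$.

\begin{theorem}[\cite{GKS,NO,Zhu}]\label{thm:sparse}
Let $\G$ be nowhere dense and let $r\in\NN$. The graphs $G\in\G$ have bounded $r$-depth, and $\wcol_r(G)=O(|V(G)|^\epsilon)$ for every $\epsilon>0$. If $\G$ has bounded expansion, then $\wcol_r$ is bounded on $\G$.
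\end{theorem}

The claim on $r$-depth is the splitter game theorem of~\cite{GKS}, with the vertices of each round deleted one at a time.

\section{Problem Statement}\label{sec:problem}

We fix a query and a class $\I$, and study the size of the smallest formula for the lineage on $I\in\I$ as a function of $|I|$. Constants may depend on the query and on the class. We do not study the time needed to build the formula.

\begin{definition}
A \emph{Boolean formula} is a tree whose leaves are variables or constants, with NOT gates and with AND and OR gates of any fan-in. A \emph{$k$-threshold formula} may also use gates $\Th_j$ of any fan-in for $j\leq k$, which test whether at least $j$ inputs are true. The \emph{size} is the number of leaves that are variables. A formula is \emph{read-$c$} if each variable labels at most $c$ leaves.
\end{definition}

In bounded depth, threshold gates can be removed cheaply, by a standard hashing argument.

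\begin{lemma}\label{lem:hash}
For fixed $c$, a $c$-threshold formula of depth at most $c$ and size $s\geq2$ has an equivalent Boolean formula of bounded depth and size $O(s\log^c s)$.
\end{lemma}
\begin{proof}
After propagating constants, each gate has fan-in $m\leq s$. A random choice gives $O(\log s)$ maps $f\colon\{1,\dots,m\}\to\{1,\dots,j\}$ such that every $j$-element set is mapped injectively by one of them. Then $\Th_j(x_1,\dots,x_m)=\bigvee_f\bigwedge_{t\leq j}\bigvee_{f(i)=t}x_i$. Each level of the formula thus costs a factor $O(\log s)$.
\end{proof}

Some of our lower bounds hold in a stronger model.

\begin{definition}
For $w\geq2$, a \emph{$w$-state formula} is a formula with Boolean inputs and output whose gates are arbitrary unary or binary operations on $\{0,\dots,w-1\}$.
\end{definition}

Using addition truncated at $k$, a $k$-threshold formula becomes a $(k+1)$-state formula of the same size. For suitable $w$, the model also covers formulae over any finite basis and oblivious branching programs of bounded width. Nechiporuk's argument~\cite{Nec} applies to it. A \emph{subfunction} on a set $Y$ of variables is obtained by fixing all other variables.

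\begin{lemma}\label{lem:nec}
A $w$-state formula with $s$ leaves labeled in $Y$ has at most $2w^{2ws}$ subfunctions on $Y$.
\end{lemma}
\begin{proof}
This is clear for $s=0$. Otherwise, the paths from these leaves to the root merge at $s-1$ gates, which cut them into $2s-1$ segments. Once the other variables are fixed, each segment computes one of $w^w$ unary maps, and these maps determine the subfunction.
\end{proof}

\section{Formula Upper Bounds}\label{sec:upper}

All our upper bounds come from the following result on individual instances. It holds in any arity.

\begin{theorem}\label{thm:upper}
For every FO query $q$ there is $g\in\NN$ such that, for every $h\in\NN$, there is $c\in\NN$ with the following property. If the Gaifman graph $G$ of an instance $I$ has $g$-depth at most $h$ and $\wcol_g(G)\leq\kappa$, where $\kappa\geq2$, then the lineage of $q$ on $I$ has a read-$\kappa^c$ $c$-threshold formula of depth at most $c$.
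\end{theorem}

The formula guesses a constant number of vertex sets from a small family that depends only on $G$. Each set induces components of small diameter. We show that it suffices to count, up to a constant, the components that satisfy certain sentences. As the components are disjoint, a threshold gate can do this without duplicating facts. In each component we then delete a vertex and recurse.

\subsection{Capturing Sets}

Fix $k\geq2$ and $r\geq1$. For $U\subseteq V(G)$, let $U^\circ=\{v: N_r[v]\subseteq U\}$. We say that $U$ \emph{captures} a set $S$ if $S\subseteq U^\circ$, or if $S\cap U^\circ$ meets at least $k$ components of $G[U]$.

\begin{lemma}\label{lem:capture}
There is $g=g(k,r)\geq r$ such that every nonempty graph $G$ has a family $\U$ of at most $2\wcol_g(G)^k$ vertex sets with the following properties. For each $U\in\U$, the components of $G[U]$ have diameter at most $g$. Every $S\subseteq V(G)$ is captured by some $U\in\U$.
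\end{lemma}

\begin{proof}
Let $R=2^k(4r+1)$. We first build at most $\wcol_R(G)^k$ sets, with components of diameter at most $R$, such that any $k$ balls of radius $r$ lie together in one set. This combines the clustering of~\cite{GKS,NOPZ} with the coloring argument of~\cite{Zhu}.

Take an order witnessing $\wcol_R(G)$. Color the vertices greedily with $\wcol_R(G)$ colors, so that each vertex differs in color from the other vertices that it weakly $R$-reaches. Call $u$ a \emph{center} if it is the least vertex of some ball of radius $r$, and let $Z_u$ be the union of these balls. Then $u=\min Z_u$, and all of $Z_u$ is within distance $2r$ of $u$ in $G[Z_u]$. For each $k$-tuple $\Gamma$ of colors, let $U_\Gamma$ be the union of the $Z_u$ such that the color of $u$ occurs in $\Gamma$. Any $k$ balls lie in some $U_\Gamma$.

Two centers \emph{touch} if their sets intersect or are adjacent. They are then joined by a path of length at most $4r+1$ within these two sets. Suppose that there is a sequence of $2^k$ distinct centers with colors in $\Gamma$, each touching the next. In every interval of the sequence, the least center is weakly $R$-reachable from the others, so its color is unique in the interval. But a sequence over $k$ colors with this property has length at most $2^k-1$: split it at a unique color and use induction. Hence there is no such sequence, and the components of $G[U_\Gamma]$ have diameter at most $(2^k-2)(4r+1)+4r\leq R$.

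Let $\U$ be the union of this family and of the one built in the same way for radius $R+r$, and let $g=2^k(4(R+r)+1)$. Given $S$, choose a maximal subset of $S$ whose elements are at pairwise distance more than $R$. If it has at least $k$ elements, a set of the first family contains the $r$-balls of $k$ of them, and these lie in distinct components. Otherwise, fewer than $k$ balls of radius $R$ cover $S$, so $S\subseteq U^\circ$ for a set $U$ of the second family.
\end{proof}

Taking $S$ to be a singleton shows that the sets $U^\circ$ for $U\in\U$ cover $V(G)$.

\subsection{A Locality Lemma}

A \emph{frame} consists of a graph $G$, a finite list $\F$ of named subsets of $V(G)$ that includes $V(G)$, and a set $I$ of facts. The elements of each fact must form a clique of $G$, and we allow facts of arity~0. Each $J\subseteq I$ is a \emph{world}, with universe $V(G)$. We extend FO with atoms $d_U(x,y)\leq t$ for $U\in\F$, which state that $G[U]$ has a path of length at most $t$ from $x$ to $y$. These atoms, and all distances below, do not depend on the world. We write $x\in U$ for $d_U(x,x)\leq0$. Lineages on frames are defined as before.

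Fix $k\geq2$. Let $r_0=1$, $g_p=g(k,r_p)$, and $r_{p+1}=r_p+g_p$. The following definition and lemma are variants of those in~\cite{DT}.

\begin{definition}
A logical formula has \emph{rank $p$} if it is a Boolean combination of relational atoms, equalities, atoms $d_U(x,y)\leq t$ with $t\leq r_p$, and, when $p\geq1$, formulae
\[
\exists y\,\psi \qquad\text{and}\qquad \exists y\,(d_U(x,y)\leq t\wedge\psi),
\]
where $\psi$ has rank $p-1$, $t\leq g_{p-1}$, and $x,y$ are distinct variables. The second kind of quantifier is \emph{guarded}. The formula is \emph{local} if all its quantifiers are guarded.
\end{definition}

Rank $p-1$ implies rank $p$. The \emph{$p$-type} of a tuple is the set of local formulae of rank $p$ that it satisfies. For a given vocabulary and tuple length there are finitely many $p$-types, each defined by a local formula of rank $p$.

\begin{lemma}\label{lem:local}
\begin{enumerate}[label=(\alph*)]
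\item The $p$-type of $\bar a$ is unchanged when the frame and the world are restricted to a set containing $N_{r_p}[\bar a]$.
\item If $\bar a$ and $\bar a'$ are at distance more than $r_p$, their $p$-types determine that of $\bar a\bar a'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are by induction on $p$. For (a), the paths witnessing atoms and guards stay in $N_{r_p}[\bar a]$, and so does the $r_{p-1}$-ball of any guarded witness. For (b), every atom that involves both tuples is false. A witness $b$ guarded by an element of $\bar a$, say, is at distance more than $r_p-g_{p-1}=r_{p-1}$ from $\bar a'$. So the $(p-1)$-type of $\bar ab\bar a'$ is determined by those of $\bar ab$ and $\bar a'$. The possible $(p-1)$-types of $\bar ab$ for this guard are determined by the $p$-type of $\bar a$.
\end{proof}

We now extend the vocabulary in stages. Let $\F_0=\F$. For $p<k$, obtain $\F_{p+1}$ from $\F_p$ by adding two names $U_\tau$ and $U_\tau^\circ$ for each $p$-type $\tau(y)$ of one variable over $\F_p$. The number of names is independent of $G$. Let $\U_p$ be the family given by Lemma~\ref{lem:capture} for radius $r_p$.

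\begin{definition}
A \emph{plan} interprets each $U_\tau$, for $\tau$ a $p$-type, as a member of $\U_p$, and interprets $U_\tau^\circ$ accordingly, with radius $r_p$. Given a plan and a world, let $S_\tau$ be the set of elements of type $\tau$. A \emph{$\tau$-component} is a component of $G[U_\tau]$ that meets $S_\tau\cap U_\tau^\circ$. The \emph{profile} of the world records, for each $\tau$, whether $S_\tau\subseteq U_\tau^\circ$, and the number of $\tau$-components truncated at $k$. It is \emph{conclusive} if each $U_\tau$ captures $S_\tau$.
\end{definition}

\begin{lemma}\label{lem:profile}
Every world has a conclusive profile under some plan. If two worlds have the same arity-0 facts and the same conclusive profile under one plan, they satisfy the same sentences of rank $k$ over $\F$.
\end{lemma}

\begin{proof}
For a $p$-type $\tau$, the set $S_\tau$ depends only on the choices made for smaller ranks. So we can choose sets $U_\tau$ that capture $S_\tau$ by increasing $p$. This proves the first claim.

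For the second, let $J,J'$ be the two worlds. We show by induction on $p\leq k$ that if $\bar a$ in $J$ and $\bar b$ in $J'$ have length at most $k-p$ and the same $p$-type over $\F_p$, then they satisfy the same formulae of rank $p$ over $\F$. This suffices, as the type of the empty tuple depends only on the arity-0 facts.

Atoms and Boolean combinations are immediate. For a quantifier with witness $a$ in $J$, it is enough by symmetry to find $b$ in $J'$, satisfying the guard if there is one, such that $\bar aa$ and $\bar bb$ have the same $(p-1)$-type over $\F_{p-1}$. If the quantifier is guarded, equality of the $p$-types provides $b$. It also does so if $a$ is within distance $g_{p-1}$ of $\bar a$, using a guard $d_{V(G)}$.

Assume then that $a$ is at distance more than $g_{p-1}\geq r_{p-1}$ from $\bar a$. Let $\tau$ be its $(p-1)$-type and let $U=U_\tau$. We claim that some $\tau$-component of $J'$ contains no element of $\bar b$. This component contains an element $b\in U^\circ$ of type $\tau$, and hence contains $N_{r_{p-1}}[b]$. So $b$ is at distance more than $r_{p-1}$ from $\bar b$, and Lemma~\ref{lem:local}(b) concludes.

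If there are at least $k$ many $\tau$-components, the claim holds because $\bar b$ has length less than $k$. Otherwise, both worlds have exactly the same number of $\tau$-components, and $a\in U^\circ$ because the profile is conclusive. The component of $a$ has diameter at most $g_{p-1}$, so it is a $\tau$-component of $J$ that avoids $\bar a$. Now consider the formulae
\[
\exists y\,\bigl(d_U(x_i,y)\leq g_{p-1}\wedge y\in U^\circ\wedge\tau(y)\bigr)
\qquad\text{and}\qquad d_U(x_i,x_j)\leq g_{p-1}.
\]
They state that $x_i$ lies in a $\tau$-component, and that $x_i$ and $x_j$ lie in the same component of $G[U]$. Both are local of rank $p$ over $\F_p$. Thus $\bar a$ and $\bar b$ meet equally many $\tau$-components, so $\bar b$ avoids one as well.
\end{proof}

\subsection{Building the Formula}

As in~\cite{GKS}, we can delete a vertex without increasing the rank.

\begin{lemma}\label{lem:remove}
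Let $\varphi$ be a sentence of rank $k$. For any frame on $G$ and any $s\in V(G)$, the lineage of $\varphi$ is, up to a bijection between facts, the lineage of a sentence $\varphi'$ of rank $k$ on a frame on $G-s$. The sentence $\varphi'$ and its vocabulary range over a finite set that depends only on $\varphi$ and its vocabulary.
\end{lemma}

\begin{proof}
Delete the occurrences of $s$ from each fact, and record their positions in the relation name. Replace each $U\in\F$ by $U'=U\setminus\{s\}$ and the sets $D_{U,t}=\{v\neq s: d_U(s,v)\leq t\}$ for $t\leq r_k$.

We translate each subformula once for each choice of the free variables that equal $s$. This is clear for relational atoms and equalities. For $x,y\neq s$, the condition $d_U(x,y)\leq t$ is equivalent to
\[
d_{U'}(x,y)\leq t\ \vee\ \bigvee_{i\leq t}\bigl(x\in D_{U,i}\wedge y\in D_{U,t-i}\bigr).
\]
If exactly one variable equals $s$, it is membership of the other in $D_{U,t}$. If both do, it is the constant $s\in U$.

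Split each quantifier $\exists y$ into the cases $y=s$ and $y\neq s$. In the first case the quantifier disappears, and its guard becomes a membership atom or a constant. In the second case, translate the guard as above and distribute $\exists y$ over the disjunction. Each resulting quantifier either has the guard $d_{U'}(x,y)\leq t$, or is unguarded and followed by membership atoms, which have rank~0. So the rank is preserved. The translation depends only on which sets of $\F$ contain $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
View $I$ as a frame on its Gaifman graph, and relativize the quantifiers of $q$ to the elements that occur in a fact. Let $k\geq2$ bound the quantifier rank of the result, and let $g=g_{k-1}$. We prove the statement for all sentences $\varphi$ of rank $k$, over all vocabularies and frames, by induction on $h$. If $G$ is empty, which covers $h=0$, there are boundedly many facts and the claim is trivial.

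Otherwise, consider the triples formed of a valuation of the arity-0 facts, a plan, and a conclusive profile. There are $\kappa^{O(1)}$ triples, because a plan makes a constant number of choices among at most $2\kappa^k$ sets. By Lemma~\ref{lem:profile}, the lineage of $\varphi$ is the disjunction, over the triples that describe some world satisfying $\varphi$, of the condition that the triple describes the input world.

Fix a triple. We test the arity-0 facts once, then replace their atoms by constants and drop these facts. For a $p$-type $\tau$, a set $W\in\U_p$, a component $X$ of $G[W]$, and $T\subseteq W^\circ$, let $\theta(X,T)$ be the condition that $X\cap T$ contains an element of type $\tau$. The profile is tested as follows:
\begin{itemize}
\item The truncated number of $\tau$-components is tested by at most two gates $\Th_j$ with $j\leq k$, applied to $\theta(X,U_\tau^\circ)$ for the components $X$ of $G[U_\tau]$.
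\item As the sets $W^\circ$ cover $V(G)$, we have $S_\tau\subseteq U_\tau^\circ$ iff $\theta(X,W^\circ\setminus U_\tau^\circ)$ fails for all $W\in\U_p$ and all components $X$ of $G[W]$.
\end{itemize}

By Lemma~\ref{lem:local}(a), $\theta(X,T)$ is the lineage of $\exists y\,(y\in T\wedge\tau(y))$ on the frame restricted to $X$, with the sets of the plan and $T$ as additional named sets. This sentence has rank $k$ and is one of boundedly many. As $G[X]$ has diameter at most $g$, it has a vertex $s$ such that $G[X]-s$ has $g$-depth at most $h-1$. Lemma~\ref{lem:remove} and the induction hypothesis give a read-$\kappa^{O(1)}$ formula for $\theta(X,T)$, with bounded depth and thresholds, that uses only facts within $X$.

For each $W$, a fact of positive arity lies within at most one component of $G[W]$. Hence it is used by $O(\kappa^k)$ conditions $\theta$ per triple, and is read $\kappa^{O(1)}$ times in total. The depth has increased by a constant.
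\end{proof}

\section{Linear-Size Formulae}\label{sec:linear}

We can now state our first dichotomy.

\begin{theorem}\label{thm:linear}
Let $\sigma$ be any signature and let $\I$ be a subinstance-closed class of $\sigma$-instances.
\begin{itemize}
\item If $\I$ has bounded expansion, then for every FO query there is $c$ such that its lineages on $\I$ have read-$c$ $c$-threshold formulae of depth at most $c$.
\item Otherwise, there is an FO query (depending on $\I$) whose lineages on $\I$ do not have $w$-state formulae of size $O(|I|)$ for any fixed $w$.
\end{itemize}
\end{theorem}

The first part follows from Theorems~\ref{thm:sparse} and~\ref{thm:upper}. By Lemma~\ref{lem:hash}, it also gives Boolean formulae of size $O(|I|\log^c|I|)$. Evaluating the threshold formula from left to right gives a branching program of constant width and linear size.

We turn to the second part. In arity more than~2, selecting a fact to realize an edge of the Gaifman graph also brings in unwanted elements and edges. We first show how to control them.

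\subsection{Extracting Gadgets}

\begin{definition}
A \emph{pattern} is an instance $P$ with at least two facts, two distinct elements $u,v$, and a set $\Pi\subseteq\dom(P)\setminus\{u,v\}$, such that the facts of $P$ are connected under the relation of sharing an element of $\Pi$.

A \emph{$P$-system} in $I$ is a bipartite graph $(V,E)$ with $V\subseteq\dom(I)$, together with a homomorphism $h_e\colon P\to I$ for each edge $e=(a,b)$, where $a$ is on the left, such that:
\begin{enumerate}[label=(\roman*)]
\item $h_e(u)=a$ and $h_e(v)=b$;
\item $h_e(x)\neq h_f(y)$ for all edges $e,f$ and all $x\neq y$;
\item $h_e(x)\neq h_f(x)$ for all $e\neq f$ and all $x\in\Pi$.
\end{enumerate}
The \emph{gadget} of $e$ is $h_e(P)$. The element $h_e(x)$ is \emph{private} if $x\in\Pi$, and \emph{shared} otherwise.
\end{definition}

A private element occurs in only one gadget. Every fact of a gadget contains one, so gadgets have no facts in common. We need a standard fact on graphs (cf.~\cite{Dvo}), proved in Appendix~\ref{app:subdiv}.

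\begin{lemma}\label{lem:subdiv}
For every $t\geq2$, every graph of sufficiently large average degree has a subgraph obtained from a graph of average degree at least $t-1$ by subdividing each edge exactly once.
\end{lemma}

\begin{lemma}\label{lem:extract}
If $\I$ does not have bounded expansion, there is a pattern $P$ such that instances of $\I$ contain $P$-systems with $|E|/|V|$ arbitrarily large. If $\I$ is not nowhere dense, there is a pattern $P$ such that they contain $P$-systems on $K_{n,n}$ for all $n$.
\end{lemma}

\begin{proof}
Let $\alpha\geq2$ be the maximal arity. For some $\ell$, the Gaifman graphs contain $\ell$-subdivisions of graphs $H$ of arbitrarily large average degree. Applying Lemma~\ref{lem:subdiv} $\lceil\log_2\alpha\rceil$ times and increasing $\ell$, we may assume that all paths have length at least $\alpha$. If $\I$ is not nowhere dense, we can do this with $H$ an arbitrarily large clique, as large cliques contain subdivided cliques.

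For each edge $e$ of $H$, choose one fact for each edge of its path. No fact covers the whole path, so we get between 2 and $\ell$ distinct facts. They form a pattern, with the endpoints as $u,v$ and the inner vertices as $\Pi$. A constant fraction of the edges yield the same pattern $P$ up to isomorphism; let $h_e$ be the isomorphisms. Conditions (i) and (iii) hold. Now color each element of the instance with an independent uniform element of $\dom(P)$, and keep $e$ if each $h_e(x)$ has color $x$. Some coloring keeps a constant fraction of the edges, and these form a bipartite graph satisfying (ii).

There are finitely many possible patterns, so one of them works for arbitrarily large parameters. For the second claim, a constant fraction of the edges of a large clique contains $K_{n,n}$~\cite{KST}.
\end{proof}

Given a $P$-system and $E'\subseteq E$, consider a subinstance $J$ made of the gadgets of $E'$ and of some further facts called \emph{stubs}, each taken from the gadget of a different edge outside $E'$. We call $J$ \emph{regular} if each shared element of $J$ occurs in more than $|P|$ gadgets of $E'$. Two elements are \emph{linked} if they occur in a common gadget of $E'$.

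\begin{lemma}\label{lem:decode}
There are FO formulae, depending only on $\sigma$ and $P$, that define the stubs and the linked pairs in every regular $J$.
\end{lemma}

\begin{proof}
The private elements of $J$ are exactly those that occur in at most $|P|$ facts. So we can define in FO the injective homomorphisms from $P$ to $J$ that map $\Pi$ to private elements. These include $h_e$ for $e\in E'$. Conversely, by connectedness, the image of such a homomorphism lies within one gadget. It has $|P|\geq2$ facts, so it is a whole gadget of $E'$. The stubs are the facts that lie in no such image, and linked elements are those in a common image.
\end{proof}

From now on, $F_u$ and $F_v$ denote fixed facts of $P$ containing $u$ and $v$ respectively.

\subsection{The Lower Bound}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:linear}]
Take a $P$-system from Lemma~\ref{lem:extract} with $D=|E|/|V|$ large. Let $m=|\dom(P)|$ and $K=2m(|P|+1)$.

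\emph{Ensuring regularity.}
While some $x\notin\Pi$ has more than $|E|/K$ distinct images $h_e(x)$, keep one edge for each image and add $x$ to $\Pi$. This happens at most $m$ times, so we retain $N\geq D|V|/K^m$ edges. For $D\geq K^{m+1}$, it never happens to $u$ or $v$. We may assume that the final set $\Pi$ is the same for arbitrarily large $D$.

There are now at most $mN/K$ shared elements. While one of them occurs in between $1$ and $|P|$ remaining gadgets, delete these gadgets. Then select $|P|+1$ gadgets for each remaining shared element, all containing it, and let $E_0$ be the set of selected edges. We have deleted or selected at most $(|P|+1)mN/K=N/2$ edges. Call the others \emph{free}.

\emph{Choosing the blocks.}
Let $\lambda=\lfloor N/(8|V|)\rfloor$, which tends to infinity with $D$. Consider the vertices of $V$ in turn. If a vertex has at least $2\lambda$ free incident edges, \emph{reserve} $2\lambda$ of them for it, so that they are no longer free. Otherwise, discard its free incident edges. This leaves a set $E_1$ of at least $N/4$ free edges, whose endpoints all have reserved edges.

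For $1\leq t\leq\lambda$, define a set $Y_t$ of facts as follows. For each left vertex with reserved edges, it contains $h_e(F_u)$ for the $(2t)$-th such edge $e$. For each right vertex with reserved edges, it contains $h_e(F_v)$ for the $(2t-1)$-th and the $(2t)$-th. Let $J$ consist of the gadgets of $E_0\cup E_1$ and of the disjoint sets $Y_t$. Then $J\in\I$ and $|J|\leq|P|N$.

\emph{The query.}
Let $u$ occur at position $i$ of $F_u$, and $v$ at position $j$ of $F_v$. Using Lemma~\ref{lem:decode}, the query $q$ asks for three distinct stubs $A,B,B'$ such that $A$ has the relation of $F_u$, both $B$ and $B'$ have the relation of $F_v$, their $j$-th elements are equal, and this element is linked to the $i$-th element of $A$.

Fix $t$ and $E'\subseteq E_1$. Consider the subfunction on $Y_t$ of the lineage of $q$ on $J$ in which the other facts present are exactly the gadgets of $E_0\cup E'$. For $f=(a,b)\in E_1$, keep in $Y_t$ only the stub of $a$ and the two stubs of $b$. The resulting subinstance is regular thanks to $E_0$. The stub of $a$ cannot serve as $B$ or $B'$: it would then contain $b$, so by (i) and (ii) its edge would be $f$, which is not reserved. Hence $q$ holds iff $a$ and $b$ are linked, that is, iff $f\in E'$.

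The subfunction thus determines $E'$, so there are at least $2^{N/4}$ subfunctions on each $Y_t$. By Lemma~\ref{lem:nec}, a $w$-state formula has $\Omega(N)$ leaves in each $Y_t$. Its size is $\Omega(\lambda|J|)$, and $\lambda$ is unbounded.
\end{proof}

\paragraph*{Dependence on the class}
The hard queries of~\cite{ABS} depend only on the signature. Here this is impossible. Given an FO query, take $g$ from Theorem~\ref{thm:upper}, and consider the subgraphs of cliques whose edges are replaced by paths of length $g+1$. This class is not nowhere dense. Yet $\wcol_g$ and the $g$-depth are bounded on it, as one sees by ordering first, or deleting first, the original vertices. So the query has linear-size threshold formulae on this class.

\section{Almost Linear Formulae}\label{sec:almost}

Our second dichotomy concerns ordinary Boolean formulae, and has a polynomial gap between its two cases.

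\begin{theorem}\label{thm:almost}
Let $\sigma$ be any signature and let $\I$ be a subinstance-closed class of $\sigma$-instances.
\begin{itemize}
\item If $\I$ is nowhere dense, then the lineages of every FO query on $\I$ have Boolean formulae of bounded depth and size $|I|^{1+o(1)}$.
\item Otherwise, all of the following hold, with queries depending on $\I$:
\begin{enumerate}[label=(\alph*)]
\item for each $\epsilon>0$, some FO query needs Boolean formulae of size at least $|I|^{3-\epsilon}$ on arbitrarily large $I\in\I$;
\item some FO query needs, for each fixed $w$, $w$-state formulae of size $\Omega(|I|^2/\log^2|I|)$ on arbitrarily large $I\in\I$;
\item for each $c$, some FO query has no Boolean formulae of bounded depth and size $O(|I|^c)$ on $\I$.
\end{enumerate}
\end{itemize}
\end{theorem}

The first part follows from Theorems~\ref{thm:sparse} and~\ref{thm:upper} and Lemma~\ref{lem:hash}, as $\kappa=|I|^{o(1)}$ and the exponent in Theorem~\ref{thm:upper} does not depend on $\kappa$. For the second part, we encode circuits with only a constant-factor overhead. Circuits have NOT gates, and AND and OR gates of any fan-in.

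\begin{lemma}\label{lem:universal}
Let $\I$ be subinstance-closed and not nowhere dense. For each $d$ there is an FO query $q_d$ with the following property. For every circuit $C$ of depth at most $d$ with $N$ wires, there is $J\in\I$ of size $O(N)$ such that fixing some variables in the lineage of $q_d$ on $J$ gives the function of $C$.
\end{lemma}

\begin{proof}
As in~\cite{BDEP}, we use the canonical Ramsey theorem for bipartite graphs~\cite{Rado}. It states that any labeling of the edges $(a,b)$ of a large enough complete bipartite graph, restricted to some $K_{n,n}$, is constant or is an injective function of $a$, of $b$, or of $(a,b)$. Apply it to the systems of Lemma~\ref{lem:extract}, with the labeling $e\mapsto h_e(x)$ for each $x\in\dom(P)$ in turn. Put all $x$ of the last kind in $\Pi$. One outcome occurs for all $n$, and we fix it. Each shared element now occurs either in all gadgets, or exactly in the gadgets at one vertex, which \emph{owns} it.

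By adding unary OR gates, assume that $C$ is layered, with the inputs in layer $0$ and only the output in layer $d$. Number from $1$ to $Z$ the possible pairs of a layer and a kind of gate, and call this number the \emph{label} of a gate. In a large $K_{n,n}$, choose the following distinct vertices:
\begin{itemize}
\item one vertex per gate, inputs included, on the left for even layers and on the right for odd layers;
\item one \emph{idle} vertex and $|P|+1$ \emph{hubs} on each side;
\item one \emph{spare} vertex for each stub defined below.
\end{itemize}
A gate with label $z$ receives $2z$ stubs, and each idle vertex receives $2Z+2$. Each input receives one more stub, whose presence encodes its value. A stub of a left vertex is $h_e(F_u)$, and a stub of a right vertex is $h_e(F_v)$, where $e$ joins the vertex to the spare vertex of the stub. Let $E'$ consist of the wires and of all edges between a hub and a chosen vertex. The gadgets of $E'$ and the stubs form $J$, which has size $O(N)$. We fix all facts to true except the extra stubs of the inputs. Thanks to the hubs, every resulting subinstance is regular.

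Count the stubs in which an element occurs. For private elements, and those owned by spare vertices or hubs, there is at most one. For elements common to all gadgets, and those owned by idle vertices, there are none or at least $2Z+2$. So an element in between $2$ and $2Z+1$ stubs is owned by a gate and occurs in exactly the stubs of that gate. We say that it \emph{represents} the gate. Each gate is represented at least by its own vertex.

By Lemma~\ref{lem:decode}, FO can count these stubs up to $2Z+2$. This gives the label of the gate and, for an input, its value. Representatives of gates in consecutive layers are linked iff the gates are joined by a wire. We can therefore define the representatives of true gates layer by layer, with one quantifier over linked representatives of the previous layer. The query $q_d$ states that some representative in layer $d$ is true.
\end{proof}

Filmus, Meir, and Tal~\cite{FMT} gave a polynomial-size bounded-depth circuit that needs nearly cubic formulae in its number of \emph{inputs}. We need the bound to be nearly cubic in the number of \emph{wires}.

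\begin{lemma}\label{lem:cubic}
For each $\epsilon>0$ there are circuits of bounded depth with at most $N$ wires, for arbitrarily large $N$, whose functions need Boolean formulae of size at least $N^{3-\epsilon}$.
\end{lemma}

\begin{proof}[Proof sketch]
We replace the inner function of~\cite{FMT} by a composition of many small copies of it, which needs few wires, and we apply their shrinkage theorem. The full proof is in Appendix~\ref{app:cubic}.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:almost}]
Fixing variables increases neither size nor depth, so by Lemma~\ref{lem:universal} it suffices to give hard circuits. For (a), use Lemma~\ref{lem:cubic} with $\epsilon/2$.

For (b), the input consists of the truth table of a function $f$ of $m$ bits and of a Boolean matrix with $m$ rows and $2^m$ columns. The output is $f$ applied to the ORs of the rows. This takes bounded depth and $O(m2^m)$ wires. There are $2^{2^m}$ subfunctions on each column, so Lemma~\ref{lem:nec} gives size $\Omega(4^m)$.

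For (c), consider source-to-target connectivity in a graph with $\ell+1$ layers of $n$ vertices. A layer-by-layer search has depth $O(\ell)$ and $O(\ell n^2)$ wires. Rossman~\cite[Theorem~2.1]{Ros} showed that, for $\ell\leq\log\log n$, formulae of depth $\log n/(\ell^3\log\log n)$ for this problem have size at least $n^{(\log\ell)/6-O(1)}$, where the hidden constant is absolute. Take $\ell$ to be a large enough constant.
\end{proof}

\section{MSO Queries}\label{sec:mso}

The quadratic bound of~\cite{ABS} uses paths that carry unary facts, which a class of unbounded tree-depth need not contain. We show that bare paths already rule out linear size.

\begin{theorem}\label{thm:mso}
Let $\sigma$ be an arity-2 signature and let $\I$ be a subinstance-closed class of $\sigma$-instances.
\begin{itemize}
\item If $\I$ has bounded tree-depth, then for every MSO query there is $c$ such that its lineages on $\I$ have read-$c$ $c$-threshold formulae of depth at most $c$.
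\item Otherwise, there is an MSO query (depending only on $\sigma$) whose lineages on $\I$ do not have $k$-threshold formulae of size $O(|I|)$ for any fixed $k$.
\end{itemize}
\end{theorem}

The lower bound uses a lemma in the style of Hodes and Specker~\cite{HS}. Consider formulae whose variables are \emph{tests} $z_i=a$ or $z_i=b$ on a word $z\in\{0,a,b\}^n$. Call a set $S$ of positions \emph{tame} for a formula if, on words that are $0$ outside $S$, its value is determined by the number of $a$'s, the number of $b$'s, and the first and last nonzero letters.

\begin{lemma}\label{lem:tame}
For all $k,c,m$ there is $n$ such that every $k$-threshold formula on $n$ positions, with at most $c$ tests of each position, has a tame set of size $m$.
\end{lemma}

\begin{proof}[Proof sketch]
If many positions are tested both inside and outside some subformula, we use induction on $c$. Otherwise, many positions act one after the other on a single counter or a single bit. The full proof is in Appendix~\ref{app:tame}.
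\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mso}]
On structures of bounded tree-depth, every MSO sentence is equivalent to an FO sentence~\cite{EGT}. So the first part follows from Theorem~\ref{thm:linear}.

For the second part, let $q$ state that the Gaifman graph has a proper 2-coloring in which all vertices of degree~1 have the same color. On a disjoint union of paths, it holds iff all paths have even length. For each $n$, the class $\I$ contains an instance with $2n$ facts that form a path, numbered in order. Let $z_i=a$ delete fact $2i-1$, and let $z_i=b$ delete fact $2i$. Then $q$ holds when the nonzero letters of $z$ spell $abab$, and fails when they spell $aabb$. So no set of four positions is tame.

In a formula of size $cn$, at least $n/2$ positions are tested at most $2c$ times. Setting the other positions to $0$ contradicts Lemma~\ref{lem:tame} for large $n$.
\end{proof}

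\section{Conclusion}

On subinstance-closed classes, the size of lineage formulae is governed by sparsity. For FO queries, bounded expansion characterizes linear size with constant-threshold gates, and nowhere denseness characterizes almost linear size. For MSO queries in arity~2, bounded tree-depth takes the place of bounded expansion. Conciseness is thus quite different from tractability: on grids, FO lineages have linear-size threshold formulae, although computing their probability can be hard~\cite{ABS}.

We do not know whether the exponent of the logarithm in our Boolean formulae for bounded expansion must grow with the query. We have not extended Theorem~\ref{thm:mso} beyond arity~2. Finally, our nearly cubic bounds use classes of unbounded treewidth, so they do not settle whether the quadratic bound of~\cite{ABS} can be improved on treelike instances.

\appendix

\section{Proof of Lemma~\ref{lem:subdiv}}\label{app:subdiv}

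Pass to a bipartite subgraph of large minimum degree, with sides $A,B$ such that $|A|\geq|B|$. Let $B'$ contain each vertex of $B$ independently with probability $1/t$, and let $A'$ be the set of vertices of $A$ with at least $t$ neighbors in $B'$. If the minimum degree is large enough, the expectation of $|A'|$ is at least $3|A|/4$. That of $t|B'|/2$ is $|B|/2$, so some outcome has $|A'|>t|B'|/2$.

Go through $A'$, and assign to each vertex a pair of its neighbors in $B'$ that has not been assigned yet. If this always succeeds, the pairs form a graph on $B'$ of average degree more than $t$, whose edges are subdivided by $A'$. If it fails at some vertex, all pairs of its neighbors in $B'$ are already assigned, and we obtain a subdivided $K_t$.\qed

\section{Proof of Lemma~\ref{lem:cubic}}\label{app:cubic}

Write $L(F)$ for the least size of a Boolean formula for $F$. A \emph{projection} maps each variable to a constant or to a literal over new variables $y_1,\dots,y_m$. A random projection $\pi$ is \emph{$\gamma$-fixing} if the following holds for every variable $x$, bit $\beta$, and projection $\pi_0$. The probability that $\pi(x)$ is a literal, and that setting the variable of this literal to $\beta$ turns $\pi$ into $\pi_0$, is at most $\gamma\Pr[\pi=\pi_0]$. By~\cite[Corollary~3.7]{FMT}, such a projection satisfies, as $L(F)\to\infty$,
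\begin{equation}\label{eq:shrink}
\mathbb{E}\,[L(F|_\pi)]\leq\gamma^2L(F)^{1+o(1)}+\gamma L(F)^{1/2+o(1)}.
\end{equation}

\paragraph*{The inner function}
A \emph{$\delta$-coupling} for a Boolean function $g$ is a random pair $(z^0,z^1)$ of inputs with $g(z^0)=0$ and $g(z^1)=1$, such that, conditioned on any value of either one, the two differ at any given coordinate with probability at most $\delta$.

Following~\cite{BM,FMT}, let $g_1$ test whether a word of length $3s+1$, over an alphabet of size $2s+1$ written in binary, contains every letter. It has $b=O(s\log s)$ input bits and a bounded-depth circuit with $O(b^2)$ wires. Choose $(z^0,z^1)$ uniformly among the following pairs: $z^1$ contains $s$ letters twice and $s+1$ letters once, and $z^0$ is obtained by overwriting one of the latter letters with another of them. Given $z^1$, the changed position is uniform among $s+1$ positions. Given $z^0$, it is uniform among the $2s+2$ positions holding a repeated letter. So this is a $(1/s)$-coupling.

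If $g$ has a $\delta$-coupling and $g'$ has a $\delta'$-coupling, then $g$ applied to copies of $g'$ on disjoint blocks has a $\delta\delta'$-coupling. Indeed, draw a pair $(z^0,z^1)$ for $g$, and an independent pair for $g'$ in each block. Let $Z^\beta$ contain, in block $i$, the member of the $i$-th pair on which $g'$ has value $z^\beta_i$. Conditioning on $Z^\beta$ amounts to conditioning on one member of each pair, so the pairs remain independent. Moreover, $Z^0$ and $Z^1$ differ at coordinate $j$ of block $i$ only if the outer pair differs at $i$ and the $i$-th pair differs at $j$.

Fix $t$, and let $g_t$ be the $t$-fold composition of $g_1$; self-composition was used to save circuit size in~\cite{CKK}. Then $g_t$ has an $s^{-t}$-coupling, and a circuit of depth $O(t)$ with $O(b^{t+1})$ wires.

\paragraph*{The hard function}
Let $m=\lceil t\log_2s\rceil$. As in Andreev's construction~\cite{And}, the input consists of the truth table of a function $f$ of $m$ bits and of blocks $X_1,\dots,X_m$, and the output is $f(g_t(X_1),\dots,g_t(X_m))$. This has a circuit of depth $O(t)$ with at most $N=O(m2^m+mb^{t+1})=s^{t+1+o(1)}$ wires. By counting, some $f$ has $L(f)=\Omega(2^m/\log m)$, which is at least $s^{t-o(1)}$. Fix this table and call the resulting function $F$.

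Define $\pi$ independently on each block $X_j$. Draw $(z^0,z^1)$ from the coupling. For each $\beta$, with probability $1/(4m)$, set $X_j=z^\beta$. Otherwise, the block is \emph{live} and we set $X_j=z^{y_j}$, so that each coordinate is a constant, $y_j$, or $\neg y_j$. With probability at least $1/2$ all blocks are live, and then $F|_\pi=f$.

We check that $\pi$ is $\gamma$-fixing for $\gamma=4ms^{-t}$. Let $x$ be in block $j$, and fix $\beta$ and $\pi_0$. Let $p$ be the probability that $\pi$ agrees with $\pi_0$ outside block $j$ and that the word $z^\beta$ drawn for block $j$ equals $\pi_0$ on that block. The event in the definition has probability at most $s^{-t}p$, whereas $\Pr[\pi=\pi_0]\geq p/(4m)$.

The left side of~\eqref{eq:shrink} is at least $L(f)/2$. Hence $\gamma^2L(F)^{1+o(1)}=\Omega(L(f))$, which gives $L(F)\geq s^{3t-o(1)}$. It remains to choose $t$ such that $3t/(t+1)>3-\epsilon$.\qed

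\section{Proof of Lemma~\ref{lem:tame}}\label{app:tame}

We use induction on $c$, the case $c=0$ being trivial. To \emph{keep} some positions means to set all others to $0$. Subsets of tame sets are tame. So, by iterating the induction hypothesis, there is $M$ such that any $2k+1$ formulae on $M$ positions, each with at most $c-1$ tests per position, have a common tame set of size $m$. Untested positions form a tame set, so we may assume that all positions are tested.

Write the formula with NOT and threshold gates only. Expand each threshold gate into a binary tree of additions truncated at $k$, followed by a comparison. A node \emph{splits} a position if that position is tested both below the node and elsewhere. A position is \emph{inside} a node if all its tests are below it.

Suppose that some node splits $M$ positions, and keep these. The value of the formula is determined by the $k$ formulae stating that the node has value at least $j$, for $1\leq j\leq k$, and by the at most $k+1$ formulae obtained by fixing the value of the node. All are $k$-threshold formulae with at most $c-1$ tests per position, so we are done.

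Otherwise, walk down from the root, always to a child with the most positions inside it. In one step their number goes from $N$ to at least $(N-M)/2$, and it ends at $1$ or less. For large $n$, this path therefore has arbitrarily many nodes $v_0,v_1,\dots$ such that the number drops by at least $M$ from each to the next. As $v_t$ splits fewer than $M$ positions, some position $i_t$ is inside $v_{t-1}$ and has no test below $v_t$. Keep the positions $i_t$. There are two cases.

\emph{Many consecutive $v_t$ are addition nodes of the same gate.} Keep the positions between them. Each affects its own group of inputs of this gate, and contributes an amount, truncated at $k$, that depends only on its letter. Some $m$ positions have the same three amounts, and they form a tame set.

\emph{Otherwise,} the path has many Boolean nodes $u_0,u_1,\dots$ such that, for each $s$, some position is inside $u_{s-1}$ and has no test below $u_s$. Keep one such position for each $s$. Its letter determines the map that sends the value of $u_s$ to that of $u_{s-1}$. Complement the value of each $u_s$ that has an odd number of NOT gates above it. All maps are then monotone, so each is the identity or a constant.

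If the letter $0$ gives a constant map at a position above the lowest $m$, then the lowest $m$ positions are tame, because the formula is constant on them. If not, $0$ gives the identity at all positions above the lowest $m$. By the pigeonhole principle and the Erd\H{o}s--Szekeres theorem, some $m$ of these have the same maps for $a$ and for $b$, and appear along the path in increasing or decreasing order. On them, the value of the formula is determined by the topmost letter whose map is constant, if there is one. If both $a$ and $b$ have constant maps, this is the first or the last nonzero letter. Otherwise, it only matters which letters occur. So these positions are tame.\qed

\begin{thebibliography}{99}\small
\bibitem{ABS} A.~Amarilli, P.~Bourhis, and P.~Senellart. Tractable lineages on treelike instances: Limits and extensions. In \emph{PODS}, 2016. arXiv:1604.02761.
\bibitem{And} A.~E. Andreev. On a method for obtaining more than quadratic effective lower bounds for the complexity of $\pi$-schemes. \emph{Moscow Univ. Math. Bull.}, 42, 1987.
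\bibitem{BM} P.~Beame and W.~Machmouchi. The quantum query complexity of AC$^0$. \emph{Quantum Inf. Comput.}, 12, 2012.
\bibitem{BDEP} S.~Braunfeld, A.~Dawar, I.~Eleftheriadis, and A.~Papadopoulos. Monadic NIP in monotone classes of relational structures. In \emph{ICALP}, 2023.
\bibitem{CKK} A.~M. Childs, S.~Kimmel, and R.~Kothari. The quantum query complexity of read-many formulas. In \emph{ESA}, 2012.
\bibitem{DT} J.~Dreier and S.~Toru\'nczyk. A rank-preserving locality theorem. arXiv:2606.23180, 2026.
\bibitem{Dvo} Z.~Dvo\v{r}\'ak. On forbidden subdivision characterizations of graph classes. \emph{European J. Combin.}, 29, 2008.
\bibitem{DKT} Z.~Dvo\v{r}\'ak, D.~Kr\'al', and R.~Thomas. Testing first-order properties for subclasses of sparse graphs. \emph{J. ACM}, 60, 2013. arXiv:1109.5036.
\bibitem{EGT} M.~Elberfeld, M.~Grohe, and T.~Tantau. Where first-order and monadic second-order logic coincide. \emph{ACM Trans. Comput. Log.}, 17, 2016.
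\bibitem{FMT} Y.~Filmus, O.~Meir, and A.~Tal. Shrinkage under random projections, and cubic formula lower bounds for AC$^0$. In \emph{ITCS}, 2021. Numbering as in arXiv:2012.02210.
\bibitem{GKT} T.~J. Green, G.~Karvounarakis, and V.~Tannen. Provenance semirings. In \emph{PODS}, 2007.
\bibitem{GKS} M.~Grohe, S.~Kreutzer, and S.~Siebertz. Deciding first-order properties of nowhere dense graphs. \emph{J. ACM}, 64, 2017.
\bibitem{GS} M.~Grohe and N.~Schweikardt. A rank-preserving Gaifman normal form. arXiv:2606.11993, 2026.
\bibitem{HS} L.~Hodes and E.~Specker. Lengths of formulas and elimination of quantifiers I. In \emph{Contributions to Mathematical Logic}. North-Holland, 1968.
\bibitem{KST} T.~K\H{o}v\'ari, V.~T. S\'os, and P.~Tur\'an. On a problem of K.~Zarankiewicz. \emph{Colloq. Math.}, 3, 1954.
\bibitem{Nec} E.~I. Nechiporuk. A Boolean function. \emph{Soviet Math. Dokl.}, 7, 1966.
\bibitem{NO} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez. \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.
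\bibitem{NOPZ} J.~Ne\v{s}et\v{r}il, P.~Ossona de Mendez, M.~Pilipczuk, and X.~Zhu. Clustering powers of sparse graphs. \emph{Electron. J. Combin.}, 27, 2020.
\bibitem{OZ} D.~Olteanu and J.~Z\'avodn\'y. Factorised representations of query results: Size bounds and readability. In \emph{ICDT}, 2012.
\bibitem{PST} M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk. Parameterized circuit complexity of model-checking on sparse structures. In \emph{LICS}, 2018.
\bibitem{Rado} R.~Rado. Direct decomposition of partitions. \emph{J. London Math. Soc.}, 29, 1954.
\bibitem{Ros} B.~Rossman. Formulas vs.\ circuits for small distance connectivity. In \emph{STOC}, 2014. Numbering as in arXiv:1312.0355.
\bibitem{Tor} S.~Toru\'nczyk. Aggregate queries on sparse databases. In \emph{PODS}, 2020.
\bibitem{Zhu} X.~Zhu. Colouring graphs with bounded generalized colouring number. \emph{Discrete Math.}, 309, 2009.
\end{thebibliography}

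\end{document}
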